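\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Omref}{\hat\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}{Algorithm}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Sobolev exponents for the convergence of $W^{1,\infty}$-steepest descent to a stationary shape in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study steepest descent in the Lipschitz topology for three-dimensional shape optimisation with a semilinear Dirichlet problem, started from a Lipschitz domain. Suppose that the accumulated deformations are bounded in $W^{1,\alpha}$ and their inverses in $W^{1,\beta}$. We show that this guarantees convergence of a subsequence to a stationary shape, for all admissible data and every choice of steepest descent directions, if and only if $\alpha>3$ and $\beta>2$. In particular, the planar convergence theorem of Deckelnick, Herbert and Hinze, which needs no bound on the inverses, is false in three dimensions.
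\end{abstract}

\noindent\textbf{\textit{Keywords:}} PDE constrained shape optimisation, $W^{1,\infty}$-steepest descent, $\gamma$-convergence, Sobolev homeomorphisms, capacity\\[2mm]
\noindent\textbf{\textit{MSC subject classification:}} 49Q10, 35Q93, 31B15, 46E35

\section{Introduction}

This article is concerned with the limit shapes of a descent method for the problem
\[
\min \J(\Omega):=\int_\Omega j(x,u,\nabla u)\,dx,\qquad -\Delta u+g(u)=f\ \text{ in }\Omega,\quad u=0\ \text{ on }\partial\Omega,
\]
posed over the open subsets of a bounded convex hold-all domain $D$. The method is due to Deckelnick, Herbert and Hinze \cite{DHH25,DHH26}. It deforms a reference domain $\Omref\Subset D$ into the shapes $\Omega^k=\Phi^k(\Omref)$, where $\Phi^{k+1}=(\id+t_kV^k)\circ\Phi^k$, $t_k$ is an Armijo step size and
\begin{equation}\label{dir}
V^k\in\argmin\bigl\{\J'(\Omega^k)[V]\,:\,V\in W^{1,\infty}_0(D,\R^d),\ |DV|\le1\text{ a.e.}\bigr\},
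\end{equation}
with $|\cdot|$ the spectral norm. For $d=2,3$ they prove that $\|\J'(\Omega^k)\|\to0$, whichever minimisers are selected. For $d=2$ they also prove that a subsequence of $(\Omega^k)$ converges to a stationary shape in the Hausdorff complementary metric, provided that $\Omref$ has a Lipschitz boundary and $(\Phi^k)$ is bounded in $W^{1,\infty}$, see \cite[Theorem 3.6]{DHH26}. That proof rests on planar theorems of \v{S}ver\'ak \cite{Sve93} and of Chambolle and Doveri \cite{CD97}, and it leaves open whether the conclusion depends on the dimension.

Our aim is to settle this question and to find all exponents $\alpha,\beta\in[1,\infty]$ for which the conclusion holds in three dimensions under the assumption
\begin{equation}\label{bound}
\sup_{k\in\mathbb N_0}\Bigl(\|\Phi^k\|_{W^{1,\alpha}(D)}+\|(\Phi^k)^{-1}\|_{W^{1,\beta}(D)}\Bigr)<\infty .
\end{equation}
Let $d=3$, let the data be as in \cite{DHH26} and let $\Omref$ have a Lipschitz boundary. We obtain the following results.
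\begin{itemize}
\item If \eqref{bound} holds with $\alpha>3$ and $\beta>2$, then every accumulation point of $(\Omega^k)$ is a stationary shape, see Theorem \ref{pos}.
\item For the equation $-\Delta u=1$ and a cube $\Omref$ there are a smooth integrand $j$ and a choice of minimisers in \eqref{dir} such that \eqref{bound} holds with $(\alpha,\beta)=(\infty,2)$ and the whole sequence $(\Omega^k)$ converges to a shape that is not stationary. This shape is a topological ball, and its cost exceeds that of $\Omref$. A second choice of minimisers produces the same shapes with $(\alpha,\beta)=(3,\infty)$, see Theorem \ref{neg}.
\item Consequently \eqref{bound} guarantees a stationary accumulation point, for all data and all choices in \eqref{dir}, exactly when $\alpha>3$ and $\beta>2$, see Corollary \ref{iff}.
\end{itemize}
Like the theorems in \cite{DHH26}, this classification concerns the method with an arbitrary choice in \eqref{dir}. Our examples use the fact that the minimiser is not unique. They do not decide whether some particular selection rule behaves better.

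Both thresholds reflect the fact that a tube of length $r$ and radius $\eps r$ has capacity of order $r/|\log\eps|$. If $\alpha>3$ and $\beta>2$, then at scale $r$ the complement of $\Omega^k$ cannot be thinner than a fixed power of $r$. The $n$-th term of the Wiener series is then at least $c/n$, which is just enough for divergence. If $\alpha=3$ or $\beta=2$, such a tube can be created with energy of order $r^3|\log\eps|$. We grow a tree with $4^n$ branches of length $3^{-n}$ and take $|\log\eps|$ proportional to $3^n$. Energies and capacities are then both summable, while the branches accumulate at a Cantor set of positive capacity. Only the limit shape feels this set.

To our knowledge, the only condition on the deformations that has been used for this method in three dimensions is a uniform bi-Lipschitz bound, which is the case $\alpha=\beta=\infty$. It appears in \cite[Section 4]{DHH25} in the analysis of discrete stationary shapes. The principle that a uniform Wiener condition turns Hausdorff convergence into $\gamma$-convergence is due to Bucur and Zol\'esio \cite{BZ95,BZ97}. The new point in Section \ref{secpos} is that \eqref{bound} implies a condition of this kind. Instability of the Dirichlet problem on a topological ball in $\R^3$ goes back to Keldysh and Lavrentiev \cite{KL37,Kel41}. Here it has to be produced under critical Sobolev bounds and by the descent method itself.

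The closest work on the mappings is that of Iwaniec, Onninen and Zhu \cite{IOZ}. They determine which exponential cusps can be created by a $W^{1,d}$-homeomorphism whose inverse lies in $W^{1,\beta}$, $\beta>d-1$. Two of our ingredients occur there: the Sobolev embedding on spheres for the inverse, and the finite critical energy of exponentially thin spikes. Nesting radial maps along a Cantor set is an idea of Ponomarev, see \cite[Chapter 4]{HK14}. Background on capacity and on convergence of domains can be found in \cite[Chapters 2 and 3]{HP18}.

\section{Preliminaries}
\subsection{Setting of the problem}

From now on $D\subset\R^3$ is open, bounded and convex, and functions in $H^1_0(\Omega)$ are extended by zero. We call the data \emph{admissible} if $f\in H^1(D)$, $g\in C^2(\R)$ with $g'\ge0$, and $j=j(x,u,z)$ is of class $C^2$ and satisfies the growth conditions \cite[(2.2)--(2.6)]{DHH26}. These conditions hold whenever $j$ and its derivatives up to order two are bounded. They include
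\begin{equation}\label{growth}
\begin{gathered}
|j|+|j_x|\le\varphi_1+C(|u|^6+|z|^2),\qquad |j_u|\le\varphi_2+C(|u|^5+|z|^{5/3}),\\
|j_z|\le\varphi_3+C(|u|^3+|z|),
\end{gathered}
\end{equation}
with $\varphi_1\in L^1(D)$, $\varphi_2\in L^{6/5}(D)$ and $\varphi_3\in L^2(D)$. For an open set $\Omega\subset D$, the state and the adjoint state are the weak solutions $u,p\in H^1_0(\Omega)$ of
\[
-\Delta u+g(u)=f,\qquad -\Delta p+g'(u)p=j_u-\Div j_z .
\]
Here and below, $j$ and its derivatives are evaluated at $(\cdot,u,\nabla u)$. By \cite[Lemma 2.1]{DHH26},
\begin{equation}\label{apriori}
\|u\|_{H^1}+\|u\|_{L^\infty}+\|p\|_{H^1}\le C
\end{equation}
with $C$ independent of $\Omega$. The shape derivative is
\begin{equation}\label{der}
\begin{split}
\J'(\Omega)[V]={}&\int_\Omega\bigl(j\Div V+j_x\cdot V-j_z\cdot DV^{\mathsf T}\nabla u\bigr)\,dx\\
&+\int_\Omega\bigl((DV+DV^{\mathsf T}-\Div V\,I)\nabla u\cdot\nabla p-g(u)p\Div V+\Div(fV)p\bigr)\,dx ,
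\end{split}
\end{equation}
see \cite[(2.8)]{DHH26}. We call $\Omega$ \emph{stationary} if \eqref{der} vanishes for all $V\in W^{1,\infty}_0(D,\R^3)$. This includes the empty set.

The Hausdorff complementary distance $\rho_H^c(\Omega_1,\Omega_2)$ is the Hausdorff distance between $\bar D\setminus\Omega_1$ and $\bar D\setminus\Omega_2$. A sequence $(\Omega^k)$ \emph{$\gamma$-converges} to $\Omega$ if, for every $h\in H^{-1}(D)$, the solutions of $-\Delta v=h$ in $H^1_0(\Omega^k)$ converge in $H^1_0(D)$ to the solution in $H^1_0(\Omega)$. We write $w_\Omega$ for the solution with $h=1$. It is positive in $\Omega$ and increases with $\Omega$.

\begin{thm}[\v{S}ver\'ak, see {\cite[Section 3.2]{HP18}}]\label{torsion}
Open sets $\Omega^k\subset D$ $\gamma$-converge to an open set $\Omega\subset D$ if and only if $w_{\Omega^k}\to w_\Omega$ in $L^2(D)$.
\end{thm}

The next lemma isolates the part of the proof of \cite[Theorem 3.6]{DHH26} that does not depend on the dimension. We recall the argument.

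\begin{lemma}\label{cont}
Let the data be admissible. If $(\Omega^k)$ $\gamma$-converges to $\Omega$ and $\chi_{\Omega^k}\to\chi_\Omega$ a.e., then $\J'(\Omega^k)[V]\to\J'(\Omega)[V]$ for every $V\in W^{1,\infty}_0(D,\R^3)$.
\end{lemma}

\begin{proof}
It suffices to argue along subsequences. The solution operators $H^{-1}(D)\to H^1_0(\Omega^k)$ of $-\Delta$ are uniformly bounded. Hence the solutions still converge if $h$ is replaced by a sequence $h_k\to h$ in $H^{-1}(D)$.

By \eqref{apriori} we may assume that the states $u_k$ and the adjoint states $p_k$ converge in $L^2(D)$ and a.e.\ to some $u$ and $p$. Then $g(u_k)\to g(u)$ and $g'(u_k)p_k\to g'(u)p$ in $L^2(D)$. It follows that $u_k\to u$ in $H^1_0(D)$ and that $u$ is the state on $\Omega$. By \eqref{growth} and the continuity of Nemytskii operators, the terms $j$ and $j_x$ converge in $L^1$, $j_u$ converges in $L^{6/5}$ and $j_z$ converges in $L^2$. Therefore $p_k\to p$ in $H^1_0(D)$, and $p$ is the adjoint state on $\Omega$. Thus the integrands in \eqref{der} converge in $L^1(D)$, and so do their products with $\chi_{\Omega^k}$.
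\end{proof}

The capacity of a compact set $K\subset\R^3$ is
\[
\capa K=\inf\{\|\xi\|_{H^1(\R^3)}^2:\xi\in C_c^\infty(\R^3),\ \xi=1\text{ near }K\}.
\]
It is monotone and subadditive. If $r\le1$, $\eps\le\frac12$ and $\Gamma$ is a curve of length at most $r$, then
\begin{equation}\label{tube}
\capa\bar B_r\le Cr,\qquad \capa\{\dist(\cdot,\Gamma)\le\eps r\}\le\frac{Cr}{|\log\eps|}.
\end{equation}
The second bound follows by testing with $\min\{1,\log^+(r/\dist(\cdot,\Gamma))/|\log\eps|\}$, since the $t$-neighbourhood of $\Gamma$ has volume at most $Crt^2$ for $t\le r$.

\subsection{Descent algorithm}

Let $\Omref\Subset D$ be a nonempty open set with a Lipschitz boundary. The following is \cite[Algorithm 2.1]{DHH26}.

\begin{alg}\label{algo}
Fix $\gamma\in(0,1)$ and set $\Phi^0=\id$, $\Omega^0=\Omref$. For $k=0,1,2,\ldots$:
\begin{enumerate}
\item Stop if $\Omega^k$ is stationary.
\item Select $V^k$ according to \eqref{dir}.
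\item Let $t_k$ be the largest $t\in\{\frac12,\frac14,\ldots\}$ with $\J((\id+tV^k)(\Omega^k))-\J(\Omega^k)\le\gamma t\,\J'(\Omega^k)[V^k]$.
\item Put $\Phi^{k+1}=(\id+t_kV^k)\circ\Phi^k$ and $\Omega^{k+1}=\Phi^{k+1}(\Omref)$.
\end{enumerate}
\end{alg}

A \emph{run} is an infinite sequence $(\Phi^k)_{k\in\mathbb N_0}$ generated in this way.

\begin{thm}[{\cite[Lemma 2.2 and Theorem 3.2]{DHH26}}]\label{global}
For admissible data and every run, the maps $\Phi^k$ are bi-Lipschitz bijections of $\bar D$ that fix $\partial D$ pointwise, and
\[
\|\J'(\Omega^k)\|:=\sup\{\J'(\Omega^k)[V]:V\in W^{1,\infty}_0(D,\R^3),\ |DV|\le1\}\to0 .
\]
\end{thm}

We extend $\Phi^k$ and $\Psi^k:=(\Phi^k)^{-1}$ to $\R^3$ by the identity.

\section{Convergence to a stationary shape for $\alpha>3$ and $\beta>2$}\label{secpos}

In this section we consider a run that satisfies \eqref{bound} with $\alpha>3$ and $\beta>2$. We may assume that both exponents are finite. With $\theta=1-3/\alpha$, Morrey's inequality and \eqref{bound} give constants $L$ and $M$ such that
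\begin{equation}\label{holder}
|\Phi^k(a)-\Phi^k(b)|\le L|a-b|^\theta\quad\text{if }|a-b|\le1,\qquad \int_{B_1(x)}|D\Psi^k|^\beta\,dy\le M\quad\text{for all }x .
\end{equation}
Every subsequence therefore has a further subsequence that converges uniformly to some $\Phi\in W^{1,\alpha}_{\rm loc}(\R^3,\R^3)$. We fix one, without relabelling, and set
\[
\hat K=\R^3\setminus\Omref,\qquad K^k=\Phi^k(\hat K)=\R^3\setminus\Omega^k,\qquad \Omega=\R^3\setminus\Phi(\hat K).
\]
Since $\Phi$ is continuous and equals the identity outside $D$, the set $\Omega$ is an open subset of $D$.

\begin{lemma}\label{vol}
We have $\rho_H^c(\Omega^k,\Omega)\to0$ and $\chi_{\Omega^k}\to\chi_\Omega$ a.e.
\end{lemma}

\begin{proof}
The sets $\bar D\setminus\Omega^k$ and $\bar D\setminus\Omega$ are the images of $\bar D\setminus\Omref$ under $\Phi^k$ and $\Phi$. Hence
\begin{equation}\label{haus}
\rho_H^c(\Omega^k,\Omega)\le\|\Phi^k-\Phi\|_{L^\infty}.
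\end{equation}
A continuous map in $W^{1,\alpha}_{\rm loc}(\R^3,\R^3)$ with $\alpha>3$ sends null sets to null sets \cite{MM73}, so $\Phi(\partial\Omref)$ is a null set. If $y\notin\Phi(\partial\Omref)$, then for large $k$ a fixed ball around $y$ misses $\partial\Omega^k=\Phi^k(\partial\Omref)$. The ball thus lies either in $\Omega^k$ or in $K^k$. By uniform convergence, the first alternative holds for large $k$ if $y\in\Omega$, and the second if $y\in\Phi(\hat K)$.
\end{proof}

The set $\hat K$ has finitely many connected components, and $\Phi$ may collapse some of the bounded ones to points. Let $\hat K'$ be the union of the components on which $\Phi$ is not constant. We first show that near their images the set $K^k$ is not too thin.

\begin{lemma}\label{thick}
There are $k_0\in\mathbb N$, $\ell>0$ and $r_0\in(0,\frac12)$ such that for $k\ge k_0$, $x\in\Phi^k(\hat K')$ and $0<r\le r_0$, the set
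\[
S=\{s\in(r/2,r):\mathcal H^2(K^k\cap\partial B_s(x))\ge r^\ell\}
\]
has measure at least $r/4$.
\end{lemma}

\begin{proof}
Since $\partial\Omref$ is Lipschitz, there are a continuous vector field $X$ with $|X|\le1$ and constants $c_0,\delta_0\in(0,1)$ such that
\begin{equation}\label{push}
\dist(a+\delta X(a),\Omref)\ge c_0\delta\qquad\text{for }a\in\hat K,\ 0<\delta\le\delta_0 .
\end{equation}
To see this, cover $\partial\Omref$ by finitely many graph charts with outward axes $n_i$, and let $X=\sum_i\zeta_in_i$, where $(\zeta_i)$ is a subordinate partition of unity near $\partial\Omref$. Perform the translations by $\delta\zeta_i(a)n_i$ one after the other, the longest last. Each of them keeps the point in $\hat K$, and the last one moves it to a depth comparable to $\delta$. Away from $\partial\Omref$ the bound is obvious.

Choose $k_0$ and $r_0$ such that, for $k\ge k_0$, the image under $\Phi^k$ of each component of $\hat K'$ has diameter greater than $3r_0$. We shall decrease $r_0$ where necessary. Let $\hat K_0$ be the component containing $\Psi^k(x)$, and set
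\[
\delta=\Bigl(\frac r{4L}\Bigr)^{1/\theta}\le\delta_0,\qquad \Gamma=\Phi^k\bigl((\id+\delta X)(\hat K_0)\bigr).
\]
The set $\Gamma$ is connected, and by \eqref{holder} every point of $\Phi^k(\hat K_0)$ lies within $r/4$ of a point of $\Gamma$. Hence $\Gamma$ contains a point of $B_{r/2}(x)$ and a point outside $\bar B_r(x)$. For each $s\in(r/2,r)$ there is thus a point $y_s\in\Gamma\cap\partial B_s(x)$, and \eqref{push} gives $\dist(\Psi^k(y_s),\Omref)\ge c_0\delta$.

By \eqref{holder}, the inequality $\int_{\partial B_s(x)}|D\Psi^k|^\beta\,d\mathcal H^2\le4M/r$ holds for a set of radii $s\in(r/2,r)$ of measure at least $r/4$. As $\beta>2$, Morrey's inequality holds on two-dimensional spheres, with a constant independent of the radius. For almost all of these $s$ it yields
\[
|\Psi^k(y)-\Psi^k(y_s)|\le C|y-y_s|^{1-2/\beta}(M/r)^{1/\beta},\qquad y\in\partial B_s(x).
\]
If $c>0$ is small, the right-hand side is less than $c_0\delta$ whenever $|y-y_s|^{1-2/\beta}\le c\,r^{1/\theta+1/\beta}$. All these $y$ belong to $K^k$. They form a spherical cap of area at least $r^\ell$, provided that $\ell$ is large and $r_0$ is small.
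\end{proof}

The classical Wiener iteration turns this into a boundary estimate for $w_k:=w_{\Omega^k}$.

\begin{lemma}\label{decay}
For every $\eps>0$ there is $r>0$ such that, for all $k\ge k_0$, we have $w_k\le\eps$ a.e.\ in the $r$-neighbourhood of $\Phi^k(\hat K')$.
\end{lemma}

\begin{proof}
Let $k,x,r$ and $S$ be as in Lemma \ref{thick}. The constants below do not depend on $k$, $x$ or $r$. For $s\in S$ let $\nu_s$ be the normalised area measure on $K^k\cap\partial B_s(x)$, and put
\[
\nu=\frac1{|S|}\int_S\nu_s\,ds,\qquad G(y)=\int\frac{d\nu(z)}{|y-z|}.
\]
The probability measure $\nu$ has a bounded density and is supported in $K^k\cap\bar B_r(x)$. Thus $G\in C^1(\R^3)$ is harmonic in $\Omega^k$, and
\begin{equation}\label{G}
G\ge\frac1{2r}\ \text{ in }B_r(x),\qquad G\le\frac1{3r}\ \text{ on }\partial B_{4r}(x).
\end{equation}
If a subset $A$ of a sphere has area $a$, then $\mathcal H^2(A\cap B_t(y))\le\min\{a,4\pi t^2\}$. Integrating against $t^{-2}\,dt$ gives $\int_A|y-z|^{-1}d\mathcal H^2(z)\le4\sqrt{\pi a}$. Consequently, for all $y$,
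\[
G(y)\le\frac4r\int_{r/2}^r\min\Bigl\{\frac1{\bigl|s-|y-x|\bigr|},\,Cr^{-\ell/2}\Bigr\}\,ds\le\frac{C|\log r|}r=:G^*.
\]
Let $m(r)$ be the essential supremum of $w_k$ over $B_r(x)$, and consider
\[
v(y)=m(4r)\Bigl(1-\frac{G(y)-\frac1{3r}}{G^*}\Bigr)+\frac{16r^2-|y-x|^2}6 .
\]
We have $v\ge0$ in $B_{4r}(x)$ and $v\ge m(4r)$ on $\partial B_{4r}(x)$, so that $(w_k-v)^+\in H^1_0(\Omega^k\cap B_{4r}(x))$. Since $w_k-v$ is harmonic in $\Omega^k$, it follows that $w_k\le v$ in $B_{4r}(x)$. By \eqref{G},
\[
m(r)\le\Bigl(1-\frac1{6rG^*}\Bigr)m(4r)+3r^2 .
\]
For $4^{-n}\le r_0$ the numbers $m_n=m(4^{-n})$ therefore satisfy $m_n\le(1-c/n)m_{n-1}+3\cdot16^{-n}$ with some $c\in(0,1)$. As $(n+1)^c(1-c/n)\le n^c$, we obtain
\[
(n+1)^cm_n\le n^cm_{n-1}+3(n+1)16^{-n}.
\]
Summing, and using $w_k\le\|w_D\|_{L^\infty}$ for the first term, we arrive at $m_n\le Cn^{-c}$.
\end{proof}

\begin{thm}\label{pos}
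Let the data be admissible and let $\Omref$ have a Lipschitz boundary. Suppose that a run of Algorithm \ref{algo} satisfies \eqref{bound} with $\alpha>3$ and $\beta>2$. Then every subsequence of $(\Omega^k)$ has a further subsequence that converges, both with respect to $\rho_H^c$ and in the sense of $\gamma$-convergence, to a stationary open set $\Omega\subset D$, which may be empty.
\end{thm}

\begin{proof}
Take the subsequence and the set $\Omega$ fixed above. We may assume that $w_k\to w\ge0$ weakly in $H^1_0(D)$ and strongly in $L^2(D)$. Each compact subset of $\Omega$ lies in $\Omega^k$ for large $k$, so $-\Delta w=1$ in $\Omega$.

Let $\Omega'=\R^3\setminus\Phi(\hat K')$. This is an open subset of $D$ that differs from $\Omega$ by finitely many points. Points have zero capacity, so $H^1_0(\Omega')=H^1_0(\Omega)$. By Lemma \ref{decay} and the uniform convergence of $\Phi^k$, the function $(w-\eps)^+$ vanishes a.e.\ in a neighbourhood of $\Phi(\hat K')$ for each $\eps>0$. It thus belongs to $H^1_0(\Omega')$. Letting $\eps\to0$ gives $w\in H^1_0(\Omega)$, and hence $w=w_\Omega$.

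Theorem \ref{torsion} now shows that $(\Omega^k)$ $\gamma$-converges to $\Omega$. By Lemmas \ref{vol} and \ref{cont} and Theorem \ref{global}, we conclude that $\J'(\Omega)[V]=\lim_k\J'(\Omega^k)[V]=0$ for all $V$.
\end{proof}

\section{A non-stationary limit at the critical exponents}\label{secneg}

We write $x=(x',x_3)$, identify $\R^2$ with the plane $x_3=0$, and fix
\[
D=(-7,7)^3,\qquad\Omref=(-3,3)^2\times(0,6),\qquad\Sigma=\{|x'|\le1,\ |x_3|\le1\}.
\]
The example combines two deformations of the bottom face of $\Omref$. The first grows a thin tree inside $\Sigma$. The second acts elsewhere and makes the algorithm accept the step size $\frac12$ in every iteration. Both depend on a large parameter $N$. The constants $C$ in this section are absolute.

\subsection{Growing a thin tree}

\begin{lemma}\label{tree}
There is a compact set $E\subset\Omref\cap\Sigma$ of positive capacity, contained in a horizontal plane, with the following property. For every $N\ge1$ there are two families $(H_s)_{s\ge0}$ and $(\tilde H_s)_{s\ge0}$ of diffeomorphisms of $\R^3$ that are smooth in $(s,x)$, equal the identity outside $\Sigma$, start at $H_0=\tilde H_0=\id$, and satisfy:
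\begin{itemize}
\item[(a)] $H_s(\Omref)=\tilde H_s(\Omref)\subset\Omref$, and the closure of $\Omref\setminus H_s(\Omref)$ has capacity at most $C/N$;
\item[(b)] as $s\to\infty$, $H_s$ converges uniformly to a homeomorphism $H_\infty$ with $H_\infty(\Omref)\subset\Omref\setminus E$;
\item[(c)] $|DH_s|\le C$ and $\int_\Sigma|D(H_s^{-1})|^2\,dx\le CN$;
\item[(d)] $\int_\Sigma|D\tilde H_s|^3\,dx\le CN$ and $|D(\tilde H_s^{-1})|\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: building blocks.} Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. For $0<a\le1$ and $x\in\R^m$, $m=2,3$, let
\[
Z_a(x)=\omega_a(|x|)\,x,\qquad\omega_a(t)=a+(1-a)\,\sigma(100t-82).
\]
This is a diffeomorphism with $Z_a(x)=ax$ for $|x|\le0.82$ and $Z_a(x)=x$ for $|x|\ge0.83$. The matrix $DZ_a$ is symmetric. Its eigenvalues are $\omega_a$, with multiplicity $m-1$, and $\omega_a+|x|\omega_a'$, and they lie in $[a,C]$. Since $\int_0^1\omega_a'/\omega_a\,dt=|\log a|$, their ratio $\mathcal K_a=1+|x|\omega_a'/\omega_a$ satisfies
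\begin{equation}\label{dist}
\int_{B_1}\mathcal K_a\,dx\le C(1+|\log a|).
\end{equation}

Let $r_n=3^{-n}$, $\mathcal C_0=\{0\}\subset\R^2$ and $\mathcal C_{n+1}=\{v+r_{n+1}(\pm1,\pm1):v\in\mathcal C_n\}$. We call the four points obtained from $v$ its children. As $(1+\sqrt2)/3<0.81$, each child $v'$ of $v\in\mathcal C_n$ satisfies
\begin{equation}\label{nest}
\bar B_{r_{n+1}}(v')\subset B_{0.81r_n}(v),
\end{equation}
in the plane as well as in space. By induction, the $4^n$ balls $B_{r_n}(v)$, $v\in\mathcal C_n$, are disjoint. Put
\[
\kappa=\tfrac1{100},\qquad z_n=\kappa\sum_{i<n}r_i,\qquad z_\infty=\tfrac32\kappa=z_n+\tfrac32\kappa r_n,
\]
and define
\[
\mathcal C_\infty=\bigcap_n\bigcup_{v\in\mathcal C_n}\bar B_{r_n}(v)\subset\R^2,\qquad E=\mathcal C_\infty\times\{z_\infty\}.
\]
Consider the measure on $E$ that gives mass $4^{-n}$ to each piece of generation $n$. It assigns at most $Ct^{\log4/\log3}$ to any ball of radius $t$. Since $\log4/\log3>1$, its Newtonian potential is bounded, and so $\capa E>0$. Finally, let
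\[
\eps_n=\exp(-N3^n),\qquad a_n(s)=1-(1-\eps_n)\,\sigma(s-3n)\in[\eps_n,1].
\]
Generation $n$ will be treated while $s\in[3n,3n+3]$. For bounded $s$, only finitely many terms contribute to the sums and compositions below.

\medskip
\emph{Step 2: a thick tree.} With $\varphi(t)=1-\sigma(100t-81)$ set
\begin{equation}\label{h}
h_s(x')=\kappa\sum_{n\ge0}\sigma(s-3n-2)\,r_n\sum_{v\in\mathcal C_n}\varphi\Bigl(\frac{|x'-v|}{r_n}\Bigr).
\end{equation}
Then $0\le h_s<z_\infty$. The gradients of the summands are supported in the annuli $0.81r_n\le|x'-v|\le0.82r_n$, which are disjoint by \eqref{nest}. Thus $|\nabla h_s|\le C$. By \eqref{nest} we also have
\begin{equation}\label{hlow}
h_s(x')\ge z_n\qquad\text{if }s\ge3n\text{ and }|x'-v|\le r_n\text{ for some }v\in\mathcal C_n .
\end{equation}
Choose $\eta\in C_c^\infty(-1,1)$ with $\eta=1$ on $[-\frac12,\frac12]$ and $|\eta'|\le4$, and let
\[
F_s(x)=\bigl(x',\,x_3+h_s(x')\eta(x_3)\bigr).
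\]
These maps are bi-Lipschitz with an absolute constant, and $F_s(\Omref)=\{x\in\Omref:x_3>h_s(x')\}$.

\medskip
\emph{Step 3: thinning the branches.} Define $P_n^s:\R^2\to\R^2$ by
\[
P_n^s(x')=v+r_nZ_{a_n(s-1)}\Bigl(\frac{x'-v}{r_n}\Bigr)\qquad\text{for }x'\in B_{r_n}(v),\ v\in\mathcal C_n,
\]
and as the identity elsewhere. We interpolate between these maps in the vertical direction. Let $\sigma_0(t)=\sigma(1+t/\kappa)$, let $\sigma_n(t)=\sigma((t-z_n)/(\kappa r_n))$ for $n\ge1$, and put $\tau_n=\sigma_n-\sigma_{n+1}$. Then
\[
\tau_n\ge0,\qquad\sum_n\tau_n\le1,\qquad|\tau_n'|\le C/r_n,\qquad\supp\tau_n\subset[z_n-\kappa r_n,z_\infty],
\]
and at each point at most two of the $\tau_n$ are nonzero. Moreover, $\tau_0=1$ on $[0,z_1]$, while for $n\ge1$ we have $\tau_{n-1}=1-\sigma_n$ and $\tau_n=\sigma_n$ on $[z_n,z_{n+1}]$. Set
\[
R_s(x)=\Bigl(x'+\sum_n\tau_n(x_3)\bigl(P_n^s(x')-x'\bigr),\ x_3\Bigr),\qquad H_s=R_s\circ F_s .
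\]
On each horizontal plane, $R_s$ is a convex combination of the identity and of maps $P_n^s$. Its horizontal Jacobian is therefore symmetric, with eigenvalues $0<\lambda_1\le\lambda_2\le C$. This planar map is strictly monotone and equals the identity outside the unit disc, so it is bijective. Hence $R_s$ is a diffeomorphism, and $R_s(\Omref)=\Omref$. From $|P_n^s-\id|\le r_n$ we obtain $|\partial_3R_s|\le C$, and therefore
\begin{equation}\label{DR}
|DR_s|\le C,\qquad|(DR_s)^{-1}|\le C/\lambda_1,\qquad\det DR_s=\lambda_1\lambda_2 .
\end{equation}

The largest eigenvalue of a symmetric matrix is a convex function of the matrix, and the smallest is concave. For a convex combination of positive definite matrices, the ratio $\lambda_2/\lambda_1$ is thus at most the largest of the individual ratios. By \eqref{DR} and \eqref{dist},
\[
\int_\Sigma|D(R_s^{-1})|^2\,dy\le C\int_\Sigma\frac{\lambda_2}{\lambda_1}\,dx\le C+C\sum_n4^nr_n^3(1+N3^n)\le CN .
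\]
Together with the bounds for $F_s$ this proves (c).

As $s\to\infty$, the maps $F_s$ and $R_s$ converge uniformly. The limit $F_\infty$ is bi-Lipschitz. The limit $R_\infty$ is bijective on every horizontal plane by the argument above. It is also continuous and equals the identity outside $\Sigma$, so it is a homeomorphism. By \eqref{hlow} we have $h_\infty=z_\infty$ on $\mathcal C_\infty$, and $R_\infty$ fixes the plane $x_3=z_\infty$ pointwise. Thus $E=H_\infty(\mathcal C_\infty\times\{0\})\subset H_\infty(\partial\Omref)$, which gives (b).

\medskip
\emph{Step 4: the capacity.} We have $\Omref\setminus H_s(\Omref)=R_s(\{0<x_3\le h_s(x')\})$. Let $x_3\le h_s(x')$ and $z_n<x_3\le z_{n+1}$. The terms of \eqref{h} with index less than $n$ sum to at most $z_n$, so a later term is nonzero. Hence $s>3n+2$, and $|x'-v|\le0.82r_n$ for some $v\in\mathcal C_n$.

If $n\ge1$ and $\hat v$ is the parent of $v$, it follows that
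\[
P_n^s(x')=v+\eps_n(x'-v),\qquad P_{n-1}^s(x')=\hat v+\eps_{n-1}(x'-\hat v).
\]
So $R_s(x)$ lies within $\eps_{n-1}r_{n-1}$ of the curve $t\mapsto(\hat v+\sigma_n(t)(v-\hat v),t)$, $t\in[z_n,z_{n+1}]$, whose length is at most $r_{n-1}$. If $n=0$, then $R_s(x)$ lies within $\eps_0$ of the segment $\{0\}\times[0,z_1]$. Thus $\Omref\setminus H_s(\Omref)$ is covered by finitely many closed tubes. By \eqref{tube} their total capacity is at most
\[
\frac CN+C\sum_{n\ge1}\frac{4^nr_{n-1}}{N3^{n-1}}\le\frac CN .
\]

\emph{Step 5: a second parametrisation.} We now expand the reference configuration wherever $R_s$ is going to compress it. Let $\mathcal B_n$ be the union of the three-dimensional balls $B_{r_n}(v)$, $v\in\mathcal C_n$. Define
\[
Q_n^s(x)=v+1.1\,r_n\,Z_{a_n(s)}\Bigl(\frac{x-v}{1.1\,r_n}\Bigr)\qquad\text{for }x\in B_{r_n}(v),\ v\in\mathcal C_n,
\]
and $Q_n^s=\id$ outside $\mathcal B_n$. This diffeomorphism preserves $\Omref$ and each ball $B_{r_n}(v)$. It is a homothety of ratio $a_n(s)$ on $B_{0.9r_n}(v)$ and the identity near $\partial B_{r_n}(v)$. Put
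\[
\Theta_s=Q_0^s\circ Q_1^s\circ Q_2^s\circ\cdots,\qquad\tilde H_s=H_s\circ\Theta_s^{-1}.
\]
Then $\tilde H_s(\Omref)=H_s(\Omref)$, which completes (a). By \eqref{nest},
\[
D\Theta_s=a_0(s)\cdots a_{n-1}(s)\,DQ_n^s\qquad\text{on }\mathcal B_n\setminus\mathcal B_{n+1},
\]
and these sets cover $\mathcal B_0$ up to a null set. It follows that
\begin{equation}\label{DT}
|D\Theta_s|\le C\ \text{ in }\R^3,\qquad|D\Theta_s|\le Ca_n(s)\ \text{ in }B_{0.9r_n}(v),\ v\in\mathcal C_n .
\end{equation}
The quantity $|A^{-1}|^3\det A$ does not change when a $3\times3$ matrix $A$ is multiplied by a positive number, and it equals $\mathcal K_a$ for $A=DZ_a$. Hence \eqref{dist} gives
\[
\int_\Sigma|D(\Theta_s^{-1})|^3\,dy=\int_\Sigma|(D\Theta_s)^{-1}|^3\det D\Theta_s\,dx\le C+C\sum_n4^nr_n^3(1+N3^n)\le CN .
\]
Since $|DH_s|\le C$, the first bound in (d) follows.

For the second bound we use $\tilde H_s^{-1}=\Theta_s\circ F_s^{-1}\circ R_s^{-1}$ and \eqref{DR}, which yield
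\begin{equation}\label{inv}
|D(\tilde H_s^{-1})(R_s(x))|\le C\,\frac{|D\Theta_s(F_s^{-1}(x))|}{\lambda_1(x)} .
\end{equation}
Call $n$ active at $x$ if $\tau_n(x_3)>0$ and $DP_n^s(x')\ne I$. If no index is active, then $\lambda_1(x)=1$ and \eqref{DT} bounds \eqref{inv}. Otherwise let $n$ be the largest active index, so that $\lambda_1(x)\ge\eps_n$. Since $n$ is active, we have $s>3n+1$ and $|x'-v|\le0.83r_n$ for some $v\in\mathcal C_n$. In particular $a_n(s)=\eps_n$. From \eqref{hlow} and $x_3\in\supp\tau_n$ we get $|x_3-h_s(x')|\le\frac52\kappa r_n$. Therefore
\[
F_s^{-1}(x)=(x',\,x_3-h_s(x'))\in B_{0.9r_n}(v).
\]
By \eqref{DT} the numerator in \eqref{inv} is at most $C\eps_n$, and (d) is proved.
\end{proof}

\subsection{Keeping the step size fixed}

The tree takes infinitely many steps to grow. We need a term in the functional that keeps the algorithm running and only calls for uniformly bi-Lipschitz deformations. Let $e_1,e_2,e_3$ be the standard basis.

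\begin{lemma}\label{clock}
Let $N\ge10$ and $A=\bar B_{5/N}(2e_1)$. There are a function $j_0\in C^\infty(\R^3)$ and $1$-Lipschitz vector fields $Y^k$, all supported in $A$, and numbers $\mu_k>0$ with $\sum_k\mu_k\le2N^{-3}$, such that the following holds.
\begin{itemize}
\item[(a)] The maps $\Lambda^0=\id$, $\Lambda^{k+1}=(\id+\frac12Y^k)\circ\Lambda^k$ are uniformly bi-Lipschitz and converge uniformly to a map $\Lambda^\infty$.
\item[(b)] For $0\le k\le\infty$ we have $\Lambda^k(\Omref)\subset\Omref$ and $\int_{\Lambda^k(\Omref)}j_0\,dx=\frac12\sum_{i\ge k}\mu_i$.
\item[(c)] For $k\in\mathbb N_0$ and every $1$-Lipschitz field $V$ we have $\int_{\Lambda^k(\Omref)}\Div(j_0V)\,dx\ge-\mu_k$, with equality if $V=Y^k$ on $A$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\rho_k=2^{-k}/N$ and $y_k=(2+4\rho_k)e_1$. The balls $B_{\rho_k}(y_k)$ are disjoint and lie in $A$. Put $q_0=y_0$ and $q_k=y_k+\frac14\rho_ke_3$ for $k\ge1$. With the $1$-Lipschitz fields
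\[
W_1(x)=\min\{\tfrac12,(1-|x|)^+\}\,e_3,\qquad W_2(x)=\bigl(\tfrac14-\max\{|x_1+\tfrac18|,|x_2|,|x_3|\}\bigr)^+e_3
\]
we define
\[
Y^k(x)=\rho_{k+1}W_1\Bigl(\frac{x-y_{k+1}}{\rho_{k+1}}\Bigr)+\rho_kW_2\Bigl(\frac{x-q_k}{\rho_k}\Bigr).
\]
The two terms vanish outside $B_{\rho_{k+1}}(y_{k+1})$ and $B_{\rho_k}(y_k)$, respectively, so $Y^k$ is $1$-Lipschitz. Every step maps each ball onto itself, and only the steps $i-1$ and $i$ move points of the $i$-th ball. This proves (a). The maps $\id+\frac12Y^k$ move points upwards and are increasing on vertical lines. In particular $\Lambda^k(\Omref)\subset\Omref$.

Choose nonnegative functions $b_1\in C_c^\infty(B_{1/100}(0))$ and $b_2\in C_c^\infty(B_{1/100}(\frac1{32}e_3))$ with $\int_{\R^2}b_1(x',0)\,dx'=1$ and $\int_{\R^3}b_2\,dx=\frac12$. Set
\[
j_0(x)=\sum_{i\ge0}2^{-i^2}(\partial_1b_1+b_2)\Bigl(\frac{x-q_i}{\rho_i}\Bigr),\qquad\mu_i=2^{-i^2}\rho_i^3 .
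\]
The series converges in every $C^m$-norm. We locate the support of its $i$-th term relative to $\Lambda^k(\Omref)$, using the coordinates $\xi=(x-q_i)/\rho_i$. The support lies over the disc $|\xi'|\le\frac1{100}$, between the heights $-\frac1{100}$ and $\frac1{32}+\frac1{100}$. On this disc $W_2(\xi',0)=(\frac18-\xi_1)e_3$. Over the disc, the lower boundary of $\Lambda^k(\Omref)$ is therefore given by
\[
\xi_3=-\tfrac14\quad(k<i),\qquad\xi_3=0\quad(k=i),\qquad\xi_3=\tfrac1{16}-\tfrac12\xi_1\quad(k>i).
\]
Thus the support lies inside $\Lambda^k(\Omref)$ if $k<i$ and outside it if $k>i$. If $k=i$, it is cut by the plane $\xi_3=0$, and the support of $b_2$ lies above this plane. Since $\partial_1b_1$ integrates to zero over every horizontal plane, (b) follows.

By the divergence theorem, only $\partial_1b_1$ in the $k$-th term contributes to the integral in (c). Let $\Pi$ be the horizontal plane through $q_k$. Integration by parts in $\Pi$ gives
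\[
\int_{\Lambda^k(\Omref)}\Div(j_0V)\,dx=-2^{-k^2}\int_\Pi(\partial_1b_1)(\xi)\,V_3\,dx'=2^{-k^2}\rho_k\int_\Pi b_1(\xi)\,\partial_1V_3\,dx'\ge-\mu_k .
\]
Equality holds if $\partial_1V_3=-1$ at the points of $\Pi$ where $b_1(\xi)\ne0$, and this is the case for $Y^k$.
\end{proof}

\subsection{The descent sequence and its limit}

\begin{thm}\label{neg}
Let $D$ and $\Omref$ be the cubes fixed above, and let $f=1$ and $g=0$. There are a smooth integrand $j=j(x,u)$, bounded together with each of its derivatives, and two sequences $(\Phi^k)$ and $(\tilde\Phi^k)$ that are runs of Algorithm \ref{algo} for every $\gamma\in(0,1)$, with the following properties.
\begin{itemize}
\item[(i)] Both runs have $t_k=\frac12$ for all $k$ and generate the same shapes $\Omega^k$.
\item[(ii)] The first run satisfies \eqref{bound} with $(\alpha,\beta)=(\infty,2)$, and the second with $(\alpha,\beta)=(3,\infty)$.
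\item[(iii)] The maps $\Phi^k$ converge uniformly to a homeomorphism $\Phi$, and $\rho_H^c(\Omega^k,\Omega)\to0$ for $\Omega=\Phi(\Omref)$.
\item[(iv)] The shape $\Omega$ is not stationary, and $\J(\Omega)>\J(\Omref)$.
\item[(v)] No subsequence of $(\Omega^k)$ $\gamma$-converges to an open set.
\end{itemize}
\end{thm}

\begin{proof}
\emph{The maps.} Let $N\ge10$ be a number to be fixed below, and apply Lemmas \ref{tree} and \ref{clock}. On compact intervals of $s$, the matrices $DH_s$ and $D\tilde H_s$ are uniformly continuous and have bounded inverses. Subdividing each interval $[n,n+1]$, we find $0=s_0<s_1<\cdots$ with $s_k\to\infty$ and
\[
|DH_{s_{k+1}}(DH_{s_k})^{-1}-I|\le\tfrac12,\qquad|D\tilde H_{s_{k+1}}(D\tilde H_{s_k})^{-1}-I|\le\tfrac12\qquad\text{in }\R^3.
\]
Define
\[
\Phi^k=\Lambda^k\circ H_{s_k},\qquad V^k=Y^k+2\bigl(H_{s_{k+1}}\circ H_{s_k}^{-1}-\id\bigr),
\]
and define $\tilde\Phi^k$ and $\tilde V^k$ in the same way with $\tilde H$ in place of $H$. The sets $A$ and $\Sigma$ are disjoint compact subsets of $D$. Hence $V^k\in W^{1,\infty}_0(D,\R^3)$ satisfies
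\begin{equation}\label{step}
|DV^k|\le1,\qquad V^k=Y^k\ \text{ on }A,\qquad\Phi^{k+1}=(\id+\tfrac12V^k)\circ\Phi^k,
\end{equation}
and the same holds for $\tilde V^k$ and $\tilde\Phi^k$. Moreover, $\Omega^k:=\Phi^k(\Omref)=\tilde\Phi^k(\Omref)$. The two lemmas give (ii). They also give (iii), with $\Phi=\Lambda^\infty\circ H_\infty$, by the argument for \eqref{haus}. Finally, they show that
\begin{equation}\label{incl}
\Omref\cap\{x_3>1\}\subset\Omega^k\subset\Omref,\qquad\Omref\cap\{x_3>1\}\subset\Omega\subset\Omref\setminus E .
\end{equation}

\emph{The states.} Let $U=w_{\Omref}$, $u_k=w_{\Omega^k}$, $u=w_\Omega$ and $O=B_1(3e_3)$. Since $U>0$ on $E$ and $\capa E>0$, the function $U$ does not belong to $H^1_0(\Omref\setminus E)$. Thus $U-w_{\Omref\setminus E}$ is nonnegative, harmonic and not identically zero in the connected set $\Omref\setminus E$. By the strong maximum principle there is $\delta>0$, independent of $N$, such that
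\begin{equation}\label{gap}
u\le w_{\Omref\setminus E}\le U-2\delta\qquad\text{in }\bar O .
\end{equation}

On the other hand, the closure of $\Omref\setminus\Omega^k$ has capacity at most $C/N$, by Lemma \ref{tree}(a) and \eqref{tube}. If $\xi\in C_c^\infty(\R^3)$ equals $1$ near this set, then $(1-\xi)U\in H^1_0(\Omega^k)$. The function $u_k$ is the orthogonal projection of $U$ onto $H^1_0(\Omega^k)$ for the Dirichlet inner product, and $U$ is Lipschitz because $\Omref$ is convex. Hence
\[
\|\nabla(U-u_k)\|_{L^2}\le\|\nabla(\xi U)\|_{L^2}\le C\|\xi\|_{H^1}.
\]
Taking the infimum over $\xi$ and using Poincar\'e's inequality gives $\|U-u_k\|_{L^2}\le CN^{-1/2}$. Since $U-u_k$ is harmonic in $B_2(3e_3)$, the mean value property shows that, for large $N$,
\begin{equation}\label{feas}
u_k>U-\delta\qquad\text{in }\bar O,\text{ for all }k .
\end{equation}

\emph{The integrand.} Let $b_0\ge0$ be smooth with $\{b_0>0\}=O$. Let $\psi(t)=0$ for $t\le\delta$ and $\psi(t)=\exp(-1/(t-\delta))$ for $t>\delta$. We fix $N$ so large that \eqref{feas} holds and $N^{-3}<\psi(2\delta)\int b_0\,dx$, and we set
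\[
j(x,t)=j_0(x)+b_0(x)\,\psi\bigl(U(x)-t\bigr).
\]
The second term penalises violations of the state constraint $u\ge U-\delta$ in $O$. As $U$ is smooth near $\bar O$, the function $j$ has the stated regularity, and the data are admissible.

\medskip
\emph{The iteration.} By \eqref{feas}, the penalty term and its derivatives vanish at $(x,u_k(x))$. So the adjoint state on $\Omega^k$ is zero. Since $\Omega^k$ and $\Lambda^k(\Omref)$ agree near $A$, we obtain from Lemma \ref{clock}(b) and \eqref{der} that
\[
\J(\Omega^k)=\frac12\sum_{i\ge k}\mu_i,\qquad\J'(\Omega^k)[V]=\int_{\Lambda^k(\Omref)}\Div(j_0V)\,dx .
\]
Every competitor in \eqref{dir} is $1$-Lipschitz, because $D$ is convex. By Lemma \ref{clock}(c) and \eqref{step}, both $V^k$ and $\tilde V^k$ are minimisers, and the minimal value is $-\mu_k<0$. Furthermore,
\[
\J(\Omega^{k+1})-\J(\Omega^k)=-\tfrac12\mu_k\le\tfrac\gamma2\,\J'(\Omega^k)[V^k],
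\]
so the first trial step $\frac12$ is accepted. Both sequences are therefore runs, and (i) holds.

\medskip
\emph{The limit.} By Lemma \ref{clock}(b) and \eqref{gap},
\[
\J(\Omega)=\int_Ob_0\,\psi(U-u)\,dx\ge\psi(2\delta)\int_Ob_0\,dx>N^{-3}\ge\J(\Omref).
\]
The adjoint state on $\Omega$ solves $-\Delta p=-b_0\psi'(U-u)$. By \eqref{gap}, the right-hand side is negative in $O$ and zero elsewhere. Hence $p<0$ in the connected set $\Omega$.

By \eqref{incl}, the set $\Omega$ agrees with the half-space $\{x_3<6\}$ in the ball $B_1(6e_3)$. There $u$ and $p$ are smooth up to the boundary, and Hopf's lemma gives $\partial_3u<0<\partial_3p$ on $\{x_3=6\}$. Let $V=\vartheta e_3$, where $\vartheta\in C_c^\infty(B_1(6e_3))$ is nonnegative and $\vartheta(6e_3)>0$. In $\Omega\cap\supp V$ we have $j=0$, $\Delta p=0$ and $-\Delta u=1$. The integrand in \eqref{der} is therefore the divergence of
\[
(V\cdot\nabla u)\nabla p+(V\cdot\nabla p)\nabla u-(\nabla u\cdot\nabla p)V+pV ,
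\]
and we find
\[
\J'(\Omega)[V]=\int_{\{x_3=6\}}\vartheta\,\partial_3u\,\partial_3p\,dx'<0 .
\]
This proves (iv).

Suppose finally that a subsequence $\gamma$-converges to an open set $\Omega^*$. Each compact subset of $\R^3\setminus\bar\Omega$ misses $\Omega^k$ for large $k$, so $w_{\Omega^*}=0$ a.e.\ outside $\bar\Omega$. Thus $\Omega^*$ lies in the interior of $\bar\Omega$. This interior equals $\Omega$, since $\Phi$ is a homeomorphism. By \eqref{gap} we get $w_{\Omega^*}\le U-2\delta$ in $O$, which contradicts \eqref{feas}. Hence (v) holds.
\end{proof}

\begin{cor}\label{iff}
In three dimensions, the following statements are equivalent for $\alpha,\beta\in[1,\infty]$.
\begin{itemize}
\item[(a)] For every bounded convex hold-all domain, all admissible data and every reference domain with a Lipschitz boundary, each run of Algorithm \ref{algo} that satisfies \eqref{bound} has a subsequence of shapes converging with respect to $\rho_H^c$ to a stationary shape.
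\item[(b)] $\alpha>3$ and $\beta>2$.
\end{itemize}
\end{cor}

\begin{proof}
Theorem \ref{pos} shows that (b) implies (a). If $\beta\le2$, the first run of Theorem \ref{neg} satisfies \eqref{bound}, and if $\alpha\le3$, the second run does. In both cases the only accumulation point of the shapes is $\Omega$, which is not stationary.
\end{proof}

\end{document}
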